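\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\td}{\mathrm{d}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tO}{\widetilde O_p}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Unseeded low-rank graph matching with the optimal error constant by localized point registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two networks on the same $n$ nodes are generated from a graphon of rank $d$, and the node labels of one of them are shuffled. We wish to align their edge probability matrices without seeds. \citet{zhang2018a} gave the error rate $n^{-1/\max(d,2)}$ for this problem, under a slope condition that excludes continuous symmetries.

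We propose a method whose error is at most $(4+o_p(1))\sqrt{d/n}$ for every graphon of rank $d$, with no further assumption. It runs in time $n^{3+o(1)}$ for every fixed $d$. Our main result determines the best possible error, including its constant, for each piecewise Lipschitz low-rank graphon bounded away from $0$ and $1$. Our method attains this error, and no estimator does better, even with knowledge of the graphon and unlimited computation. Under a mild nondegeneracy condition the error is $(\sqrt{\kappa}+o_p(1))/\sqrt n$, where $\kappa$ is an explicit Fisher information integral that is at most $1$ whatever the rank.
\end{abstract}

\section{Introduction}

Graph matching asks for a correspondence between the nodes of two networks under which the networks look alike. It is needed whenever the same individuals appear in two data sets without common labels. In the unseeded version, no part of the correspondence is given.

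We study the inexact problem in which the networks are independent noisy realizations of one low-rank probability matrix. Nodes with nearly equal connection probabilities cannot be told apart, so the hidden permutation is in general not recoverable. A matching is judged instead by the root mean squared difference between the aligned probability matrices.

\citet{zhang2018a} reduced this problem to the registration of two point clouds in $\R^d$, and aligned the clouds through their Laplace transforms. The main result of that paper, its Theorem 3, is the error rate $O_p(n^{-1/\max(d,2)})$. It assumes a Sharp Slope Condition: the population criterion must have finitely many minimizers and grow linearly near each. The rate deteriorates with $d$ because each cloud is compared with the population distribution.

In this paper we remove the slope condition and obtain the rate $n^{-1/2}$ for every rank, with a running time whose exponent does not depend on the rank. We then find the optimal constant for each individual graphon in a class that contains all piecewise Lipschitz low-rank graphons bounded away from $0$ and $1$. If such a graphon $f$ is, for instance, piecewise analytic, then $n$ times the squared error of our method converges in probability to
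\begin{equation}
\kappa(f)=4\int_0^1\frac{\int_0^1\{\partial_uf(u,s)\}^2\,\td s}{\int_0^1\{\partial_uf(u,s)\}^2\big/\big[f(u,s)\{1-f(u,s)\}\big]\,\td s}\,\td u\ \le\ 1,
\label{eq:kappa}
\end{equation}
where $0/0=0$. No estimator achieves a smaller value. Our method does not estimate $f$ or its derivative, and it has no bandwidth.

\section{Problem formulation}

Let $f:[0,1]^2\to[0,1]$ be a symmetric measurable function of rank $d$, that is,
$$
f(u,s)=\sum_{k=1}^d\lambda_k\xi_k(u)\xi_k(s),
$$
with orthonormal $\xi_k$ and nonzero $\lambda_1\ge\dots\ge\lambda_d$. Eigenvalues may be negative or repeated. Throughout, $f$ is fixed, $d$ is known and $n\to\infty$. Put
$$
\Lambda=\diag(\lambda_k),\qquad \Sigma=\diag(|\lambda_k|),\qquad J=\diag(\operatorname{sign}\lambda_k),\qquad \gamma(u)=\Sigma^{1/2}\xi(u),
$$
where $\xi=(\xi_1,\dots,\xi_d)^T$. Then $f(u,s)=\gamma(u)^TJ\gamma(s)$. Let $\mu$ be the law of $\gamma(u)$ for uniform $u$, and let $\X$ be its support. Since $|\xi_k|\le1/|\lambda_k|$ almost everywhere, $\X$ is compact. Moreover $\int xx^T\td\mu=\Sigma$, and $x^TJx'\in[0,1]$ for all $x,x'\in\X$. We write $|h|_\Sigma^2=h^T\Sigma h$ and $v(t)=t(1-t)$.

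Let $X^{(1)}\in\R^{n\times d}$ have independent rows with law $\mu$. Let $X^{(2)}=P^*X^{(1)}$ for an independent, uniformly random permutation matrix $P^*$. Any other $P^*$ is reduced to this case by shuffling the second network at random. The probability matrices are $W^{(\ell)}=X^{(\ell)}J(X^{(\ell)})^T$. We observe symmetric matrices $A^{(1)},A^{(2)}$ whose entries
$$
A^{(\ell)}_{ij}\sim\textrm{Bernoulli}\big(W^{(\ell)}_{ij}\big),\qquad i\le j,\quad \ell=1,2,
$$
are independent given $(X^{(1)},P^*)$. The error of a permutation matrix $P$ is
$$
L(P)=\frac1n\big\|PW^{(1)}P^T-W^{(2)}\big\|_F .
$$
These are the graph model and the error of \citet{zhang2018a}. That paper also considers the registration error $\min_O\|PX^{(1)}O-X^{(2)}\|_F/\sqrt n$, where $O$ ranges over orthogonal matrices.

A probability matrix determines the latent positions only up to the group $\mathcal O(J)=\{G:GJG^T=J\}$ \citep{rubin2022}. Hence two estimated point clouds differ by an unknown permutation, an unknown element of $\mathcal O(J)$, and noise.

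\section{Related work}

For Lipschitz graphons of arbitrary rank, \citet{zhang2018b} obtains the error rate $(\log\log n/\log n)^{1/2}$ in polynomial time. For random dot product graphs, \citet{qi2025} prove perfect recovery when there are enough seeds and $\mu$ is sufficiently diffuse. Recovery of a planted matching between point clouds with no unknown transformation is studied by \citet{collier2016} and \citet{kunisky2022}. For Gaussian clouds with an unknown rotation, \citet{wang2022} find recovery thresholds and \citet{even2024} study a transport loss. \citet{huang2026} match correlated random geometric graphs of growing dimension. We are not aware of an earlier result that gives the optimal constant for the error $L$.

Point registration can be approximated within a constant factor, for fixed $d$, in time $n^{O(d)}$ \citep{jubran2021}. One can also search an $n^{-1/2}$-net of the orthogonal group. Combining such a global search with spectral embedding gives the order $n^{-1/2}$ by the triangle inequality, so we do not regard that order alone as our contribution. The exponent of the running time then grows with $d$, and the argument does not identify the constant.

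The closest algorithm to ours is that of \citet{umeyama1988}, in the form that searches over signs of eigenvectors. \citet{gong2024} analyze it for Gaussian clouds, using the fact that sampling fluctuations separate equal population eigenvalues. We borrow this idea. The Gaussian limit of these fluctuations for general kernels is due to \citet{koltchinskii2000}, and we check that it has a simple spectrum for every $\mu$.

Our regression step is a regularized form of the efficient one-step estimator of \citet{xie2023}. Our analysis also uses the identity of \citet{stein1981} and standard information inequalities. The low-noise Bayes risk in our constant is related to the MMSE dimension of \citet{wu2011}. The way this risk is doubled by matching resembles the behavior of the nearest neighbor rule \citep{cover1968}.

\section{Our method}

The method rests on a difference of scales. Sampling the latent positions perturbs the eigenvalues of $f$ by order $n^{-1/2}$, and this perturbation is the same in both networks. Sampling the edges adds a perturbation of order only $n^{-1}$. The two networks therefore choose almost the same eigenbasis, up to signs, even inside a repeated eigenspace of $f$. It suffices to search for the transformation near the diagonal sign matrices.

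\paragraph{Step 1: embedding.}
For each network, let the diagonal matrix $\widehat D$ hold the $d$ eigenvalues of $A/n$ of largest modulus, listed in decreasing order of value. Let $\widehat U$ hold corresponding orthonormal eigenvectors. Set $\check X=\sqrt n\,\widehat U|\widehat D|^{1/2}$, with rows $\check x_i^T$. With probability tending to one, the signs of $\widehat D$ equal $J$ in both networks, so we treat $J$ as known.

\paragraph{Step 2: weighted regression.}
Let $w_n(t)=\{v(t)^2+(\log n)^{-2}\}^{-1/2}$. For each network, let $\widehat X$ have the rows
$$
\hat x_i=\arg\min_{x\in\R^d}\sum_{j=1}^n w_n(\check x_i^TJ\check x_j)\,(A_{ij}-x^TJ\check x_j)^2 .
$$

\paragraph{Step 3: localized registration.}
Choose integers $K=K_n\to\infty$ with $K\le\log n$. Let $\mathcal G_n$ consist of the matrices
$$
S\exp(n^{-1/2}MJ),
$$
where $S$ is a diagonal sign matrix and $M$ is skew-symmetric with entries in $K^{-1}\mathbb Z\cap[-K,K]$. Then $\mathcal G_n\subset\mathcal O(J)$. Let $(\widehat P,\widehat G)$ minimize
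$$
\mathcal C(P,G)=\Big\|\big(P\widehat X^{(1)}G-\widehat X^{(2)}\big)|\widehat D^{(2)}|^{1/2}\Big\|_F
$$
over permutation matrices $P$ and $G\in\mathcal G_n$, and output $\widehat P$. If the two sign patterns disagree or a regression is singular, output the identity.

\medskip
Steps 1 and 2 cost $O(n^3)$ arithmetic operations. Step 3 runs the Hungarian algorithm at most $2^d(2K^2+1)^{d(d-1)/2}$ times. The total is $n^{3+o(1)}$ for every fixed $d$.

Our proofs need the minimum of $\mathcal C$ only up to $o_p(1)$. One may therefore round the assignment costs to multiples of $n^{-2}$ and use the algorithm of \citet{chen2022}, which solves minimum-cost flow with $m$ edges and polynomially bounded integer data in time $m^{1+o(1)}$. Apart from computing $d$ eigenpairs per network, the method then takes time $n^{2+o(1)}$ with high probability.

\section{Theory}

All proofs are in the Appendix. The first result says that the short list $\mathcal G_n$ contains the right transformation to an accuracy below the noise level.

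\begin{theorem}[Localization]\label{thm:local}
For every graphon of rank $d$, there are random $T_1,T_2\in\mathcal O(J)$ of norm $O_p(1)$ such that
$$
\big\|\widehat X^{(\ell)}T_\ell^{-1}-X^{(\ell)}\big\|_F=O_p(1)\quad(\ell=1,2),\qquad
\min_{G\in\mathcal G_n}\big\|G-T_1^{-1}T_2\big\|_F=o_p(n^{-1/2}).
$$
\end{theorem}

This leads to a rate for both error measures, with no slope, eigengap or smoothness condition.

\begin{theorem}[Error rate]\label{thm:rate}
For every graphon of rank $d$,
$$
\sqrt n\,L(\widehat P)\le4\sqrt d+o_p(1),\qquad
\min_O\frac{\|\widehat PX^{(1)}O-X^{(2)}\|_F}{\sqrt n}=O_p(n^{-1/2}).
$$
\end{theorem}

Section \ref{sec:examples} shows that neither the rate $n^{-1/2}$ nor the order $\sqrt d$ of the constant can be improved. To find the exact error for a given graphon, we need a typical node to have many other nodes within its noise radius $n^{-1/2}$.

\begin{definition}[Crowding Condition]
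A graphon of finite rank satisfies the Crowding Condition if $\X$ can be covered by $o(r^{-2})$ balls of radius $r$ as $r\to0$.
\end{definition}

Call $f$ piecewise Lipschitz if $[0,1]$ splits into finitely many intervals and $f$ is Lipschitz on each product of two of them. Since $\xi_k(u)=\lambda_k^{-1}\int f(u,s)\xi_k(s)\,\td s$, the curve $\gamma$ is then piecewise Lipschitz, and $O(r^{-1})$ balls suffice. So the condition holds for all the graphons considered by \citet{zhang2018a}. It likewise holds for piecewise H\"older graphons of finite rank with exponent above $1/2$.

Suppose that $c_0\le f\le1-c_0$ for some $c_0>0$. The Fisher information that one edge carries about a position $x\in\X$ is
$$
F(x)=\int\frac{Jx'(x')^TJ}{v(x^TJx')}\,\mu(\td x')\ \succeq\ 4\Sigma .
$$
Consider the Gaussian experiment
\begin{equation}
x\sim\mu,\qquad \ve\mid x\sim N\big(0,F(x)^{-1}\big),\qquad y=\sqrt n\,x+\ve,
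\label{eq:gauss}
\end{equation}
and define
$$
\kappa_n(f)=4n\,\ep\big|x-\ep[x\mid y]\big|_\Sigma^2 .
$$
Comparison with the estimator $y/\sqrt n$ shows that $\kappa_n(f)\le d$. We can now state our main result.

\begin{theorem}[Exact error]\label{thm:main}
Let $f$ have finite rank, satisfy the Crowding Condition, and be bounded away from $0$ and $1$. Then
$$
nL(\widehat P)^2=\kappa_n(f)+o_p(1).
$$
Conversely, let $\widetilde P$ be any estimator based on $(A^{(1)},A^{(2)})$, possibly randomized and possibly depending on $f$. Then for every $\delta>0$,
$$
\pr\big\{nL(\widetilde P)^2\ge\kappa_n(f)-\delta\big\}\to1 .
$$
\end{theorem}

The lower bound holds because crowded networks share only $o(n)$ nats of information, too little for one to help locate the nodes of the other. For the upper bound, crowding lets Step 3 pair nodes whose \emph{estimated} positions are much closer than the noise radius. We show that such nodes have almost the same posterior mean, so the method behaves like a Bayes rule without knowing $\mu$.

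For curves, the constant has a closed form.

\begin{theorem}[The constant]\label{thm:constant}
Let $f$ have finite rank, be piecewise Lipschitz, and be bounded away from $0$ and $1$. Suppose that for almost every $u$, either $\gamma'(u)\ne0$ or $\gamma(u)$ is an atom of $\mu$. Then $\kappa_n(f)$ converges to the number $\kappa(f)$ in \eqref{eq:kappa}. In particular, $L(\widehat P)\le(1+o_p(1))/\sqrt n$.
\end{theorem}

The additional hypothesis holds for piecewise analytic graphons. Indeed, on each piece $\gamma$ is then either constant or has isolated critical points.

\section{Examples}\label{sec:examples}

We evaluate the theory analytically on three graphons.

\paragraph{Graphon 1: block models.}
For a stochastic block model with probabilities in $(0,1)$, formula \eqref{eq:kappa} gives $\kappa(f)=0$. Hence $L(\widehat P)=o_p(n^{-1/2})$.

\paragraph{Graphon 2: a continuous symmetry.}
Let $f(u,s)=1/2+a\cos2\pi(u-s)$ with $0<a<1/2$. Its eigenvalues are $1/2,a/2,a/2$. The law $\mu$ is invariant under all rotations of the last two coordinates, so the Sharp Slope Condition fails. From
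$$
\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\theta}{1/4-a^2\cos^2\theta}\,\td\theta=\frac4{1+\sqrt{1-4a^2}}
$$
we obtain $\kappa(f)=(1+\sqrt{1-4a^2})/2$. Letting $a\to0$ shows that the bound $\kappa\le1$ is tight.

Here $J=I$, so $L(P)$ is at most a constant times the registration error of $P$. Thus no estimator improves the rate $n^{-1/2}$ for either error in Theorem \ref{thm:rate}.

\paragraph{Graphon 3: dependence on the rank.}
Let $d\ge2$, $b=10^{-d}$ and $J=I$. Let $\mu$ be the law of
$$
x=2^{-1/2}(1,0,\dots,0)^T+\sum_{k\ge1}b^k\sigma_k,
$$
where the $\sigma_k$ are independent and uniform on $\{\pm1\}^d$. All inner products lie in $[0.47,0.53]$, and $\Sigma=\diag(1/2+\beta,\beta,\dots,\beta)$ with $\beta=\sum_kb^{2k}$. The support is covered by $2^{dk}$ balls of radius $b^k$, so Theorem \ref{thm:main} applies.

Take $n=\lfloor b^{-2k}/\beta\rfloor$ and a coordinate $l\ge2$. In the experiment \eqref{eq:gauss}, reveal every sign except $\sigma_{k,l}$. Since $F\preceq5\Sigma$, the two possible laws of $y$ have Kullback--Leibler divergence at most $10n\beta b^{2k}+o(1)\le11$ for large $k$. So the expected posterior variance of $\sigma_{k,l}$ exceeds a positive absolute constant. Summing over $l$ gives $\limsup_n\kappa_n(f)\ge cd$ for an absolute $c>0$. Hence no estimator satisfies the first bound of Theorem \ref{thm:rate} with $4$ replaced by a sufficiently small absolute constant.

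\section{Discussions}

It is essential that the networks have the same nodes. Suppose instead that their positions are sampled independently from a two-block model with three distinct edge probabilities. The block sizes then differ by order $\sqrt n$, and every permutation has error of order at least $n^{-1/4}$.

Our results are asymptotic for a fixed, dense graphon. The sample size at which they take effect depends on $f$, and we make no claim for sparse networks or growing rank. When the Crowding Condition fails, or $f$ approaches $0$ or $1$, Theorem \ref{thm:rate} still applies, but we have not determined the exact error.

\appendix
\section{Appendix: proofs}

Constants $C$ may depend on $f$. Stochastic orders of matrices refer to the Frobenius norm, $\|\cdot\|$ is the operator norm, and $\tO$ means $O_p$ up to a power of $\log n$. For arrays of $n$ vectors we write $\langle a,a'\rangle_n=n^{-1}\sum_ia_i^Ta_i'$ and $\|a\|_n^2=\langle a,a\rangle_n$.

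In statements about one network we drop the superscript and put $E=A-W$ and $\Sigma_n=X^TX/n$. We use the following standard bound. If the coefficients $b_{ij}$ depend only on the latent positions and $|b_{ij}|\le b$, then
\begin{equation}
\big\|(b_{ij}E_{ij})_{i,j}\big\|=O_p(b\sqrt n).
\label{eq:norm}
\end{equation}
This follows by applying \citet[Theorem 4.4.5]{vershynin2018} to each triangle of the matrix.

\subsection{Proof of Theorem \ref{thm:local}}

The theorem is contained in Lemmas \ref{lem:spectral} and \ref{lem:regression} below. With probability tending to one, $X$ has rank $d$. Write $W=nUDU^T$, with $U^TU=I$, $D=\diag(\theta_k)$ and $\theta_1\ge\dots\ge\theta_d$.

\begin{lemma}\label{lem:gap}
We have $D=\Lambda+O_p(n^{-1/2})$ and $\max_{k\ne l}|\theta_k-\theta_l|^{-1}=O_p(\sqrt n)$.
\end{lemma}

\begin{proof}
Write $\Sigma^{-1/2}\Sigma_n\Sigma^{-1/2}=I+n^{-1/2}N_n$. The $\theta_k$ are the eigenvalues of
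$$
(I+n^{-1/2}N_n)^{1/2}\Lambda(I+n^{-1/2}N_n)^{1/2}=\Lambda+\frac{N_n\Lambda+\Lambda N_n}{2\sqrt n}+O_p(n^{-1}).
$$
This gives the first claim.

Let $\lambda$ be an eigenvalue of $f$ of multiplicity $m\ge2$, and let $\zeta\in\R^m$ be the corresponding block of $\xi(u)$ for uniform $u$. By first-order perturbation theory, the $\theta_k$ near $\lambda$ equal $\lambda(1+n^{-1/2}t_k)+O_p(n^{-1})$, where the $t_k$ are the eigenvalues of the corresponding diagonal block of $N_n$. That block converges in law to a Gaussian matrix $N$, which has a density on
$$
\mathcal V=\operatorname{span}\{zz^T-I_m: z\in\operatorname{supp}\zeta\}.
$$
It suffices to show that $N$ almost surely has a simple spectrum. The discriminant of the characteristic polynomial is a polynomial on $\mathcal V$, so we need only one element of $\mathcal V$ with a simple spectrum.

Since $\ep\zeta\zeta^T=I_m$, the support contains linearly independent $z_1,\dots,z_m$. For $0<t<1$, the min--max principle shows that the $k$th largest eigenvalue of $\sum_jt^jz_jz_j^T$ lies between $t^k/C$ and $Ct^k$. These eigenvalues are distinct for small $t$. Then $\sum_jt^j(z_jz_j^T-I_m)$ is the required element.
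\end{proof}

\begin{lemma}\label{lem:spectral}
For each network there is $T\in\mathcal O(J)$ with $T=O_p(1)$ such that
\begin{equation}
\check XT^{-1}=X+n^{-1}EX\Gamma+O_p(n^{-1/2}),\qquad T|\widehat D|T^T=\Sigma+o_p(1),
\label{eq:spectral}
\end{equation}
where $\Gamma=O_p(1)$ depends only on the latent positions. Moreover, some $G^\circ\in\mathcal G_n$ satisfies $G^\circ=T_1^{-1}T_2+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Define $Q$ by $\sqrt n\,U|D|^{1/2}=XQ$. Then $QJQ^T=J$ and $Q^T\Sigma_nQ=|D|$. Hence $Q=O_p(1)$ and $Q|D|Q^T=J\Sigma_nJ$. Choosing $U^{(2)}=P^*U^{(1)}$ makes $Q$ the same for both networks. Note also that each $G\in\mathcal O(J)$ has inverse $JG^TJ$, of the same norm.

By \eqref{eq:norm} and Weyl's inequality, $\widehat D=D+O_p(n^{-1/2})$. Put $H=U^T\widehat U$. The eigenvector equation is
\begin{equation}
\widehat U\widehat D=UDH+n^{-1}E\widehat U .
\label{eq:eigen}
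\end{equation}
Projecting off the columns of $U$ gives $\widehat U-UH=O_p(n^{-1/2})$. Thus $H^TH=I+O_p(n^{-1})$, and $H$ is within $O_p(n^{-1})$ of an orthogonal matrix. The entries of $U^TEU$ are centered and have bounded variance, so
$$
H\widehat D-DH=n^{-1}\{U^TEUH+U^TE(\widehat U-UH)\}=O_p(n^{-1}).
$$
It follows that $H\widehat DH^T=D+O_p(n^{-1})$, and by Weyl's inequality that $\widehat D=D+O_p(n^{-1})$. Therefore $H_{kl}(\theta_l-\theta_k)=O_p(n^{-1})$. By Lemma \ref{lem:gap}, $H=S+O_p(n^{-1/2})$ for a diagonal sign matrix $S$.

Substituting these estimates in \eqref{eq:eigen} gives $\widehat U=(U+n^{-1}EUD^{-1})H+O_p(n^{-1})$. With $B=|D|^{-1/2}H|\widehat D|^{1/2}$, this reads
$$
\check X=(XQ+n^{-1}EXQD^{-1})B+O_p(n^{-1/2}).
$$
We have $BJB^T=J+O_p(n^{-1})$ and $B=S(I+\Omega)$ with $\Omega=O_p(n^{-1/2})$. Hence $\Omega J+J\Omega^T=O_p(n^{-1})$. The skew-symmetric matrix $M=\sqrt n(\Omega J-J\Omega^T)/2$ is thus $O_p(1)$ and satisfies $B=S\exp(n^{-1/2}MJ)+O_p(n^{-1})$. Now \eqref{eq:spectral} holds with
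$$
T=QS\exp(n^{-1/2}MJ),\qquad \Gamma=QD^{-1}Q^{-1}.
$$

Finally, $Q$ cancels in $T_1^{-1}T_2$. With $S_0=S_1S_2$,
$$
T_1^{-1}T_2=S_0\exp\{n^{-1/2}(M_2-S_0M_1S_0)J\}+O_p(n^{-1}).
$$
The matrix $M_2-S_0M_1S_0$ is skew-symmetric and $O_p(1)$. With probability tending to one, it is within $d/K$ of the grid in Step 3.
\end{proof}

Let $\Phi(x,x')=w_n(x^TJx')Jx'$, and define
\begin{equation}
F_n(x)=\int\Phi(x,x')(Jx')^T\mu(\td x'),\qquad
\ve_i=F_n(x_i)^{-1}\frac1{\sqrt n}\sum_{j\ne i}\Phi(x_i,x_j)E_{ij}.
\label{eq:eps}
\end{equation}
On $[0,1]$ we have $w_n\ge4-o(1)$, so $F_n\succeq(4-o(1))\Sigma$ on $\X$. Put $y_i=\sqrt n\,x_i+\ve_i$. Let $\mathcal E$ and $Y$ have the rows $\ve_i^T$ and $y_i^T$.

\begin{lemma}\label{lem:regression}
We have $n^{-1}\sum_i|\ve_i|_\Sigma^2\le d/4+o_p(1)$ and
\begin{equation}
\widehat XT^{-1}=X+n^{-1/2}\mathcal E+o_p(1)=n^{-1/2}Y+o_p(1).
\label{eq:expansion}
\end{equation}
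\end{lemma}

\begin{proof}
On bounded sets, $\Phi$ and its first two derivatives are bounded by a power of $\log n$. Since $w_n^2v\le w_n$ on $[0,1]$, Hoeffding's inequality gives, uniformly in $i$,
$$
\ep\big[|\ve_i|_\Sigma^2\mid X\big]\le\tr\{\Sigma F_n(x_i)^{-1}\}+\tO(n^{-1/2})\le d/4+o_p(1).
$$
Given $X$, the vectors $\ve_i$ and $\ve_j$ become independent when the term containing $E_{ij}$ is removed from both. That term is $\tO(n^{-1/2})$, and the conditional fourth moments are polylogarithmic. So $n^{-1}\sum_i|\ve_i|_\Sigma^2$ has conditional variance $\tO(n^{-1/2})$, which proves the first claim.

Step 2 is equivariant under $\mathcal O(J)$. We may therefore replace $\check X,\widehat X$ by $\check XT^{-1},\widehat XT^{-1}$. Put $\delta_i=\check x_i-x_i$. By \eqref{eq:spectral} and Hoeffding's inequality, $\sum_i|\delta_i|^2=O_p(1)$ and $\max_i|\delta_i|=\tO(n^{-1/2})$. The normal equations are
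\begin{equation}
\widehat F_i(\hat x_i-x_i)=\frac1n\sum_j\Phi(\check x_i,\check x_j)E_{ij}-\frac1n\sum_j\Phi(\check x_i,\check x_j)\delta_j^TJx_i,
\label{eq:normal}
\end{equation}
where $\widehat F_i=n^{-1}\sum_j\Phi(\check x_i,\check x_j)(J\check x_j)^T=F_n(x_i)+\tO(n^{-1/2})$ uniformly in $i$.

Consider the second sum in \eqref{eq:normal}. Replacing $\Phi(\check x_i,\check x_j)$ by $\Phi(x_i,x_j)$ costs $\tO(n^{-1})$. By Cauchy--Schwarz, replacing $\delta_j$ by its linear part from \eqref{eq:spectral} also costs $\tO(n^{-1})$. What remains is
$$
n^{-2}\sum_{j,k}\Phi(x_i,x_j)E_{jk}x_k^T\Gamma Jx_i,
$$
which is $\tO(n^{-1})$ by Hoeffding's inequality. All three bounds are uniform in $i$.

In the first sum, expand $\Phi$ around $(x_i,x_j)$. The quadratic remainder is uniformly $\tO(n^{-1})$. So is the term $\{n^{-1}\sum_jE_{ij}\partial_1\Phi(x_i,x_j)\}\delta_i$, by Hoeffding's inequality. By \eqref{eq:norm}, the matrix with rows $n^{-1}\sum_jE_{ij}\partial_2\Phi(x_i,x_j)\delta_j$ is $\tO(n^{-1/2})$.

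Thus the right side of \eqref{eq:normal} is $n^{-1/2}F_n(x_i)\ve_i+\rho_i$ with $\sum_i|\rho_i|^2=\tO(n^{-1})$. Inverting $\widehat F_i$ gives \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

By Lemmas \ref{lem:spectral} and \ref{lem:regression}, uniformly in $P$,
\begin{equation}
\mathcal C(\widehat P,\widehat G)\le\mathcal C(P,G^\circ)=\frac{1+o_p(1)}{\sqrt n}\big\|(PY^{(1)}-Y^{(2)})\Sigma^{1/2}\big\|_F+o_p(1).
\label{eq:compare}
\end{equation}
Taking $P=P^*$ gives $\mathcal C(\widehat P,\widehat G)\le\sqrt d+o_p(1)$.

Let $\widehat W=\widehat XJ\widehat X^T$. Since $T\in\mathcal O(J)$, Lemma \ref{lem:regression} gives
$$
\|\widehat W-W\|_F\le2n^{-1/2}\|\mathcal EJX^T\|_F+o_p(\sqrt n)\le\sqrt{nd}+o_p(\sqrt n).
$$
Put $Z=\widehat P\widehat X^{(1)}\widehat G-\widehat X^{(2)}$, which is $O_p(1)$. Since $\widehat G\in\mathcal O(J)$,
$$
\widehat P\widehat W^{(1)}\widehat P^T-\widehat W^{(2)}=ZJ(\widehat X^{(2)})^T+\widehat X^{(2)}JZ^T+ZJZ^T.
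$$
From $\widehat X-\check X=O_p(1)$ we get $\widehat X^T\widehat X/n=|\widehat D|+o_p(1)$. So the last display has norm at most $2\sqrt n\,\mathcal C(\widehat P,\widehat G)+o_p(\sqrt n)$. The triangle inequality now gives the first claim.

For the second claim, put $\Xi=X^{(1)}\Sigma^{-1/2}$ and $X_*=\sqrt n\,\Xi(\Xi^T\Xi)^{-1/2}\Sigma^{1/2}$. Then $X_*-X^{(1)}=O_p(1)$ and $X_*^TX_*=n\Sigma$. Let $Z_1=\widehat PX_*$ and $Z_2=P^*X_*$. The first claim gives $Z_1JZ_1^T-Z_2JZ_2^T=O_p(\sqrt n)$.

The matrix absolute value of $Z_\ell JZ_\ell^T$ is $Z_\ell Z_\ell^T$. On symmetric matrices, the absolute value is $1$-Lipschitz in Frobenius norm, as one sees by expanding in the two eigenbases. Hence $Z_1Z_1^T-Z_2Z_2^T=O_p(\sqrt n)$. We conclude by \citet[Lemma 5.4]{tu2016}, which states that
$$
\min_O\|Z_1O-Z_2\|_F^2\le\frac{\|Z_1Z_1^T-Z_2Z_2^T\|_F^2}{2(\sqrt2-1)\lambda_{\min}(Z_2^TZ_2)} .\eqno\qed
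$$

\subsection{Preparations for Theorem \ref{thm:main}}

From now on the assumptions of Theorem \ref{thm:main} hold, and we write $\kappa_n=\kappa_n(f)$. The maps $F$ and $F^{-1}$ are bounded and Lipschitz on $\X$.

Since $w_n\to1/v$ uniformly on $[c_0,1-c_0]$, replacing $w_n$ by $1/v$ in \eqref{eq:eps} changes $\ve_i$ by $o(1)$ in $L^2$. We make this replacement, so that
$$
\ve_i=F(x_i)^{-1}\frac1{\sqrt n}\sum_{j\ne i}\frac{Jx_jE_{ij}}{v(W_{ij})},\qquad \ep\big[|\ve_i|^4\mid X\big]\le C.
$$
Equations \eqref{eq:expansion} and \eqref{eq:compare} remain valid. By Hoeffding's inequality, with probability tending to one,
\begin{equation}
\max_i\Big\|\frac1n\sum_{j\ne i}\frac{Jx_jx_j^TJ}{v(W_{ij})}-F(x_i)\Big\|\le n^{-1/4}.
\label{eq:fisher}
\end{equation}
Random variables $x,\ve,y$ without an index refer to the Gaussian experiment \eqref{eq:gauss}.

By the Crowding Condition, there are $\eta_n\to0$ and a partition of $\X$ into $m_n=o(n)$ Borel cells of diameter at most $\eta_n/\sqrt n$. Choose a point $q_b$ in each cell $b$, and let $q$ map each cell to its point. The number $n_b$ of nodes in cell $b$ is the same in both networks.

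Let $\mathcal H$ be the class of functions $h$ on $\X\times\R^d$ with $|h(x,e)|\le(1+|e|)^2$ and
$$
|h(x,e)-h(x',e')|\le(1+|e|+|e'|)\big(\sqrt n\,|x-x'|+|e-e'|\big).
$$

\begin{lemma}\label{lem:lln}
(i) $\min_P\|PY^{(1)}-Y^{(2)}\|_F=o_p(\sqrt n)$.

(ii) $\sup_{h\in\mathcal H}\big|n^{-1}\sum_ih(x_i,\ve_i)-\ep h(x,\ve)\big|=o_p(1)$.
\end{lemma}

\begin{proof}
For an occupied cell $b$, let $\omega_b$ be the quadratic Wasserstein distance between $N(0,F(q_b)^{-1})$ and the empirical law of the $\ve_i$ in that cell. We claim that
\begin{equation}
\sum_b\frac{n_b}n\,\omega_b^2=o_p(1).
\label{eq:cells}
\end{equation}
We always have $\ep[\omega_b^2\mid X]\le C$. The cells with $n_b\le\sqrt{n/m_n}$ contain at most $\sqrt{nm_n}=o(n)$ nodes. So it suffices to prove $\ep[\omega_b^2\mid X]\to0$ along any sequence of matrices $X$ satisfying \eqref{eq:fisher} and of cells with $n_b\to\infty$. Passing to a subsequence, assume $F(q_b)\to F_0$.

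Two vectors $\ve_i,\ve_j$ in the cell share only one summand, of size $O(n^{-1/2})$. By the Lindeberg theorem, the conditional law of the pair tends to $N(0,F_0^{-1})^{\otimes2}$, uniformly over pairs $i\ne j$. Hence the cell average of each bounded continuous function converges in $L^2$ to its Gaussian mean. The empirical law therefore converges weakly in probability. The fourth moment bound upgrades this to $\ep[\omega_b^2\mid X]\to0$, which proves \eqref{eq:cells}.

For (i), match the noise vectors of the two networks optimally within each cell. Then apply \eqref{eq:cells} to both networks and use $\eta_n\to0$.

For (ii), replace $x_i$ by $q(x_i)$, and then replace the empirical noise law in each cell by its Gaussian counterpart. By Cauchy--Schwarz and \eqref{eq:cells}, the cost is $o_p(1)$ uniformly over $\mathcal H$. Next replace the weights $n_b/n$ by $\mu(b)$, using $\ep\sum_b|n_b/n-\mu(b)|\le\sqrt{m_n/n}$. The result is within $C\eta_n$ of $\ep h(x,\ve)$.
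\end{proof}

Define
$$
z_i=\sqrt n\,x_i,\qquad \bar z_i=\ep\big[z_i\mid A,(x_j)_{j\ne i}\big],\qquad r_n(y)=\ep[\ve\mid y].
$$
Thus $\bar z_i$ is the posterior mean given one network and all its other positions. We have
\begin{equation}
\ep|z_1-\bar z_1|^4\le C,\qquad \ep|r_n(y)|^4\le C.
\label{eq:fourth}
\end{equation}
The second bound is Jensen's inequality. For the first, estimate $x_1$ by ordinary least squares of $A_{1j}$ on $Jx_j$, $j\ge2$. Use the estimate $0$ on the exponentially unlikely event that $n^{-1}\sum_{j\ge2}x_jx_j^T\not\succeq\Sigma/2$. This estimator has $L^4$ error $O(n^{-1/2})$. By Jensen's inequality, the posterior mean has at most twice that error.

Call a map $\R^d\to\R^d$ \emph{$b$-smooth} if it and its first two derivatives are bounded by $b$. The next lemma approximates both posterior means by one smooth map, although $\mu$ may be singular.

\begin{lemma}\label{lem:smooth}
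For every sequence $b_n\to\infty$ of positive numbers, there are deterministic $b_n$-smooth maps $\psi_n$ such that
$$
\ep|r_n(y)-\psi_n(y)|^2\to0,\qquad \ep|y_1-\bar z_1-\psi_n(y_1)|^2\to0 .
$$
\end{lemma}

\begin{proof}
\emph{The rescaled prior.} Write $\mathrm B(x,r)$ for a closed ball. For $x\in\X$, let $\nu_x$ be the image of $\mu$ under $x'\mapsto\sqrt n(x'-x)$, divided by $\mu(\mathrm B(x,n^{-1/2}))$. It gives mass one to the unit ball. Put $V(x)=\int\exp(-|h|)\,\nu_x(\td h)$.

Partition $\R^d$ into cubes of diameter $n^{-1/2}$. The $\mu$-integral of $1/\mu(\mathrm B(x,n^{-1/2}))$ over any cube is at most one. By Fubini's theorem,
\begin{equation}
\int V\,\td\mu\le\sup_{x'}\sum_{\text{cubes }\mathcal Q}\exp\{-\sqrt n\operatorname{dist}(x',\mathcal Q)\}\le C.
\label{eq:V}
\end{equation}
Fix $a\ge1$. Call $(x,e)$ good if $V(x)\le a^4$ and $|e|\le a^4$. Each of $(x,\ve)$ and $(x_1,\ve_1)$ is good with probability at least $1-C/a^4$.

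Let $p_x$ be the $N(0,F(x)^{-1})$ density. Bayes' formula reads
\begin{equation}
r_n(\sqrt n\,x+e)=\frac{\int(e-h)\,p_{x+h/\sqrt n}(e-h)\,\nu_x(\td h)}{\int p_{x+h/\sqrt n}(e-h)\,\nu_x(\td h)}.
\label{eq:bayes}
\end{equation}
For $|e|\le a^4+1$, the denominator is at least $1/C_a$. The integrands and their $e$-derivatives are at most $C_a\exp(-2|h|)$. Hence $r_n$ and its gradient are bounded on the $1$-neighborhood of
$$
\mathcal Y=\{\sqrt n\,x+e:(x,e)\text{ good}\}.
$$
So $r_n$ is Lipschitz on $\mathcal Y$, with a constant depending on $a$ but not on $n$.

\emph{Comparison of the posteriors.} Let $\mathcal L(h)$ be the log-likelihood ratio of the first row of $A$ at $x_1+h/\sqrt n$ against $x_1$. Then
\begin{equation}
y_1-\bar z_1=\frac{\int(\ve_1-h)\exp\{\mathcal L(h)\}\,\nu_{x_1}(\td h)}{\int\exp\{\mathcal L(h)\}\,\nu_{x_1}(\td h)}.
\label{eq:bayes2}
\end{equation}
Restrict attention to those $h$ for which $x_1+h/\sqrt n$ is in the convex hull of $\X$. There the edge probabilities $t_j=(x_1+h/\sqrt n)^TJx_j$ lie in $[c_0,1-c_0]$. The loop $A_{11}$ contributes $O(|h|/\sqrt n)$ to $\mathcal L$. The other terms have gradient $F(x_1)\ve_1$ at $0$, third derivatives $O(n^{-1/2})$, and Hessian
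$$
-\frac1n\sum_{j\ge2}\Big\{\frac{A_{1j}}{t_j^2}+\frac{1-A_{1j}}{(1-t_j)^2}\Big\}Jx_jx_j^TJ .
$$
This Hessian equals $-F(x_1)+o_p(1)$ at $0$. With probability tending to one, it is $\preceq-\Sigma/2$ for all $h$ considered.

Suppose that $(x_1,\ve_1)$ is good. Both $\exp\{\mathcal L(h)\}$ and $p_{x_1+h/\sqrt n}(\ve_1-h)/p_{x_1}(\ve_1)$ then equal
$$
\exp\{h^TF(x_1)\ve_1-h^TF(x_1)h/2+o_p(1)\}
$$
uniformly on $|h|\le t$, for each fixed $t$. With probability tending to one, both are at most $C_a\exp(-3|h|)$ for all $h$ considered. The region $|h|>t$ thus contributes at most $C_a\exp(-t)$ to each integral, and the denominators are at least $1/C_a$. Compare \eqref{eq:bayes} with \eqref{eq:bayes2}, and let $n$, then $t$, then $a$ tend to infinity. This gives
\begin{equation}
y_1-\bar z_1-r_n(y_1)=o_p(1).
\label{eq:bvm}
\end{equation}

\emph{Smoothing.} Let $\Pi_a$ be the projection onto the ball of radius $a$ about $0$. Extend $r_n$ from $\mathcal Y$ to a Lipschitz map on $\R^d$, compose with $\Pi_a$, and mollify. This produces a $C_a$-smooth map $\psi_{n,a}$ with $|\psi_{n,a}|\le a$ everywhere and $|\psi_{n,a}-\Pi_ar_n|\le1/a$ on $\mathcal Y$.

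Use $\psi_{n,a}$ in the two mean squared errors of the lemma. Truncation contributes at most $C/a^2$, by \eqref{eq:fourth}. The event that the pair is not good contributes at most $Ca^2/a^4$. Together with \eqref{eq:bvm} and bounded convergence, this shows that both errors have upper limit at most $C/a^2$. Now let $a=a_n\to\infty$ slowly enough that $C_{a_n}\le b_n$ eventually and both errors vanish. For the finitely many remaining $n$, take $\psi_n=0$.
\end{proof}

Each time we use Lemma \ref{lem:smooth}, finitely many $o_p(1)$ quantities that do not involve $\psi_n$ are multiplied by fixed powers of $b_n$. We always choose $b_n\to\infty$ so slowly that these products remain $o_p(1)$.

Let $\bar X$ have the rows $\bar z_i^T/\sqrt n$. Put $\bar W=\bar XJ\bar X^T$ and $R=X-\bar X$. These matrices do not depend on $\psi_n$. By exchangeability and Lemma \ref{lem:smooth},
\begin{equation}
\big\|\big(\bar z_i-y_i+\psi_n(y_i)\big)_i\big\|_n=o_p(1).
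\label{eq:psi}
\end{equation}
The function $|e-\psi_n(\sqrt n\,x+e)|_\Sigma^2$ belongs to $Cb_n^2\mathcal H$. Lemmas \ref{lem:lln} and \ref{lem:smooth} therefore give
\begin{equation}
\tr(R\Sigma R^T)=\frac1n\sum_i|z_i-\bar z_i|_\Sigma^2=\ep|\ve-r_n(y)|_\Sigma^2+o_p(1)=\frac{\kappa_n}4+o_p(1).
\label{eq:risk}
\end{equation}

For a $d\times d$ matrix $B$, let $\hat y_i^T$ be the rows of $\sqrt n\,\widehat XB$, and let $X(B)$ have the rows $\{\hat y_i-\psi_n(\hat y_i)\}^T/\sqrt n$. This matrix is a function of $(A,B)$. By \eqref{eq:expansion} and \eqref{eq:psi},
\begin{equation}
B=T^{-1}+o_p(n^{-1/2})\quad\Longrightarrow\quad X(B)=\bar X+o_p(1).
\label{eq:surrogate}
\end{equation}

We next show that a small amount of side information cannot predict $R$. We write $\MI$ for mutual information.

\begin{lemma}\label{lem:side}
Let $\cS$ be a random element with $\MI(X;\cS\mid A)=o(n)$. If $Z\in\R^{n\times d}$ is a function of $(A,\cS)$, then $\tr(Z^TR)=o_p(1)\|Z\|_F$.
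\end{lemma}

\begin{proof}
Appending the sign of $\tr(Z^TR)$ to $\cS$ adds at most $\log2$ to the information. After normalizing, it therefore suffices to prove $\limsup\ep\langle c,z-\bar z\rangle_n\le0$ for arrays $c$ that are functions of $(A,\cS)$ with $\|c\|_n\le1$.

Fix $\delta\in(0,1)$ and $k=\lceil\delta n\rceil$. The subscript $[k]$ denotes the first $k$ rows. Let $B$ minimize $\|\widehat X_{[k]}B-X_{[k]}\|_F$. With $X'=\widehat XT^{-1}$,
$$
TB-I=\big\{(X'_{[k]})^TX'_{[k]}\big\}^{-1}(X'_{[k]})^T(X_{[k]}-X'_{[k]}).
$$
The inverse is $O_p(n^{-1})$. By \eqref{eq:expansion}, the remaining product is $-n^{-1/2}X_{[k]}^T\mathcal E_{[k]}+o_p(\sqrt n)$. Given $X$, each entry of $X_{[k]}^T\mathcal E_{[k]}$ is a sum of $O(n^2)$ independent centered terms of size $O(n^{-1/2})$, so it is $O_p(\sqrt n)$. Hence $B=T^{-1}+o_p(n^{-1/2})$.

Let $\tilde z_i^T$ be the rows of $\sqrt n\,X(B)$. They are functions of $(A,x_1,\dots,x_k)$, and $\|\tilde z-\bar z\|_n=o_p(1)$ by \eqref{eq:surrogate}. Fix $a\ge1$ and put $\alpha_i=\Pi_a(z_i-\tilde z_i)$. Since $\Pi_a$ is bounded and $1$-Lipschitz, \eqref{eq:fourth} gives
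\begin{equation}
\ep\|\alpha-(z-\bar z)\|_n^2\le C/a^2+o(1).
\label{eq:alpha}
\end{equation}
Let $\cF_i=\sigma(A,x_1,\dots,x_{i-1})$. As $\ep[z_i-\bar z_i\mid\cF_i]=0$, we also get
$$
\frac1n\sum_i\ep\big|\ep[\alpha_i\mid\cF_i]\big|^2\le C/a^2+o(1).
$$
For $i>k$, the vector $\alpha_i$ is determined by $x_i$ and $\cF_i$. Pinsker's inequality and the chain rule give
$$
\sum_{i>k}\ep\big|\ep[\alpha_i\mid\cF_i,\cS]-\ep[\alpha_i\mid\cF_i]\big|^2\le2a^2\sum_{i>k}\MI(x_i;\cS\mid\cF_i)\le2a^2\,\MI(X;\cS\mid A)=o(n).
$$
Since $c_i$ is determined by $(A,\cS)$, Cauchy--Schwarz yields $n^{-1}\sum_{i>k}\ep\,c_i^T\alpha_i\le C/a+o(1)$. The indices $i\le k$ contribute at most $C\sqrt\delta+o(1)$ to $\ep\langle c,z-\bar z\rangle_n$. With \eqref{eq:alpha}, the upper limit is at most $C/a+C\sqrt\delta$. Let $a\to\infty$ and $\delta\to0$.
\end{proof}

The last lemma splits the error of an arbitrary estimator into a fixed part and a part that the estimator controls.

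\begin{lemma}\label{lem:decomp}
For every estimator $\widetilde P$ as in Theorem \ref{thm:main},
$$
\sqrt n\,L(\widetilde P)=\Big\{\kappa_n+\frac1n\big\|\widetilde P\bar W^{(1)}\widetilde P^T-\bar W^{(2)}\big\|_F^2\Big\}^{1/2}+o_p(1).
$$
\end{lemma}

\begin{proof}
\emph{One network.} Let $B$ be $T^{-1}$ with its entries rounded to $n^{-1}\mathbb Z\cap[-n,n]$, and let $B=0$ if $T$ is undefined. Its entropy is $O(\log n)$. Put $\widetilde X=X(B)$ and $\widetilde W=\widetilde XJ\widetilde X^T$. By \eqref{eq:surrogate}, $\widetilde W=\bar W+o_p(\sqrt n)$ and $\widetilde X=X+O_p(1)$.

Suppose that $\MI(X;\cS\mid A)=o(n)$. Let $N$ be a symmetric matrix within $o_p(\sqrt n)$ of a symmetric function $\widetilde N$ of $(A,\cS)$. We claim that
\begin{equation}
\frac{\|W-N\|_F}{\sqrt n}=\Big\{\frac{\kappa_n}2+\frac{\|\bar W-N\|_F^2}n\Big\}^{1/2}+o_p(1).
\label{eq:pyth}
\end{equation}
Append $B$ to $\cS$. Lemma \ref{lem:side}, applied to matrices with one nonzero column taken from $\widetilde X$, gives $\widetilde X^TR=o_p(\sqrt n)$. Hence $X^TR=o_p(\sqrt n)$. Since $W-\bar W=RJX^T+XJR^T+O_p(1)$, equation \eqref{eq:risk} gives
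$$
\|W-\bar W\|_F^2=2n\tr(RJ\Sigma_nJR^T)+2\tr\{(JX^TR)^2\}+o_p(n)=n\kappa_n/2+o_p(n).
$$
Put $\Delta=\widetilde W-\widetilde N$. Lemma \ref{lem:side} with $Z=\Delta\widetilde XJ$ gives
$$
\tr\{(W-\bar W)\Delta\}=2\tr(R^T\Delta\widetilde XJ)+O_p(1)\|\Delta\|_F=o_p(\sqrt n)\|\Delta\|_F .
$$
With $t=\|\Delta\|_F/\sqrt n$, we obtain $\|W-\bar W+\Delta\|_F^2/n=\kappa_n/2+t^2+o_p(1)(1+t)$. Taking square roots proves \eqref{eq:pyth}, whether or not $t$ is bounded.

\emph{The information shared by the networks.} Let $X_q=q(X^{(2)})$, with $q$ applied to each row, and let $W_q=X_qJX_q^T$. Then $\|W^{(2)}-W_q\|_F\le C\eta_n\sqrt n$. Because $P^*$ is uniform, the law of $X_q$ given $X^{(1)}$ depends only on the counts $(n_b)$. Hence
$$
\MI(X^{(1)};X_q)\le\log\binom{n+m_n}{m_n}=o(n).
$$
Comparing the law of $A^{(2)}$ with independent Bernoulli entries of mean $W_q$ gives
$$
\MI(X^{(1)};A^{(2)}\mid X_q)\le\MI(X^{(2)};A^{(2)}\mid X_q)\le C\,\ep\|W^{(2)}-W_q\|_F^2=o(n).
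$$
Given $X^{(1)}$, the matrix $A^{(1)}$ is independent of $(A^{(2)},X_q)$. Therefore
$$
\MI(X^{(1)};A^{(2)},X_q\mid A^{(1)})\le\MI(X^{(1)};A^{(2)},X_q)=o(n).
$$
The same holds with the networks exchanged, since the model is symmetric. Independent randomness used by $\widetilde P$ may be added to $\cS$ at no cost.

\emph{Conclusion.} Apply \eqref{eq:pyth} to the first network, with
$$
\cS=(A^{(2)},X_q),\qquad N=\widetilde P^TW^{(2)}\widetilde P,\qquad \widetilde N=\widetilde P^TW_q\widetilde P.
$$
Then apply it to the second network, with
$$
\cS=(A^{(1)},B^{(1)}),\qquad N=\widetilde P\bar W^{(1)}\widetilde P^T,\qquad \widetilde N=\widetilde P\widetilde W^{(1)}\widetilde P^T.
$$
Substituting the second identity in the first proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound follows from Lemma \ref{lem:decomp} and $\kappa_n\le d$. For the upper bound, we must show that
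\begin{equation}
\widehat P\bar W^{(1)}\widehat P^T-\bar W^{(2)}=o_p(\sqrt n).
\label{eq:goal}
\end{equation}
If $f$ has symmetries, we cannot assume that $\widehat G$ is close to $T_1^{-1}T_2$. We show instead that any transformation which aligns the noisy points also aligns their posterior means.

By \eqref{eq:compare} and Lemma \ref{lem:lln}(i), $\mathcal C(\widehat P,\widehat G)=o_p(1)$. Define $g$ by $g^T=T_1\widehat GT_2^{-1}$. Then $g^TJg=J$, and $g$ and $g^{-1}$ are $O_p(1)$. Let $x_i,y_i,\bar z_i$ refer to node $i$ of the first network, and let $x_i',y_i',\bar z_i'$ refer to its partner under $\widehat P$. By \eqref{eq:expansion},
\begin{equation}
\|(gy_i-y_i')_i\|_n=o_p(1),\qquad \|(gx_i-x_i')_i\|_n=O_p(n^{-1/2}).
\label{eq:aligned}
\end{equation}
We have $Jg=g^{-T}J$ and
$$
|(x_i')^TJx_j'-x_i^TJx_j|\le O_p(1)\big(|gx_i-x_i'|+|gx_j-x_j'|\big).
$$
Comparing the sums in \eqref{eq:fisher} for the two networks term by term shows that the average of $\|F(x_i')-g^{-T}F(x_i)g^{-1}\|$ is $o_p(1)$. Inverting, we get
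\begin{equation}
\frac1n\sum_i\big\|F(x_i')^{-1}-gF(x_i)^{-1}g^T\big\|=o_p(1).
\label{eq:cov}
\end{equation}

Let $\phi$ be $b_n^2$-smooth. In the Gaussian experiment, Stein's identity gives
$$
\ep\,\phi(y)^Tr_n(y)=\ep\,\phi(y)^T\ve=\ep\tr\{\nabla\phi(y)F(x)^{-1}\}.
$$
By Lemma \ref{lem:smooth}, replacing $r_n$ by $\psi_n$ costs $o(1)\{\ep|\phi(y)|^2\}^{1/2}$. As functions of $(x,e)$, the quantities $\phi^T\psi_n$, $|\phi|^2$ and $\tr(\nabla\phi\,F^{-1})$ belong to $Cb_n^4\mathcal H$. So Lemma \ref{lem:lln}(ii) yields, in each network,
\begin{equation}
\frac1n\sum_i\phi(y_i)^T\psi_n(y_i)=\frac1n\sum_i\tr\{\nabla\phi(y_i)F(x_i)^{-1}\}+o_p(1)\big\{1+\|(\phi(y_i))_i\|_n\big\}.
\label{eq:stein}
\end{equation}
This holds uniformly over all $b_n^2$-smooth $\phi$, so $\phi$ may depend on the data.

Take
$$
\phi_2(t)=g\psi_n(g^{-1}t)-\psi_n(t),\qquad \phi_1(t)=g^T\phi_2(gt).
$$
Both maps are $b_n^2$-smooth with probability tending to one. Apply \eqref{eq:stein} with $\phi_1$ in the first network and with $\phi_2$ in the second, and put $\tau=\|(\phi_2(y_i'))_i\|_n$. Since
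$$
\tr\{\nabla\phi_1(y_i)F(x_i)^{-1}\}=\tr\{\nabla\phi_2(gy_i)\,gF(x_i)^{-1}g^T\},
$$
the two trace averages differ by $o_p(1)$, by \eqref{eq:aligned} and \eqref{eq:cov}. By \eqref{eq:aligned}, the two left sides differ by
$$
\frac1n\sum_i\big\{\phi_2(gy_i)^Tg\psi_n(y_i)-\phi_2(y_i')^T\psi_n(y_i')\big\}=\tau^2+o_p(1).
$$
Both error terms are $o_p(1)(1+\tau)$. Hence $\tau^2=o_p(1)(1+\tau)$, and so $\tau=o_p(1)$.

With \eqref{eq:aligned}, this says that $\|(g\psi_n(y_i)-\psi_n(y_i'))_i\|_n=o_p(1)$. By \eqref{eq:psi} and \eqref{eq:aligned}, we get $\|(g\bar z_i-\bar z_i')_i\|_n=o_p(1)$. Equivalently, $\widehat P\bar X^{(1)}g^T-\bar X^{(2)}=o_p(1)$. Since $g^TJg=J$, this implies \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:constant}}

We first find the limit of the rescaled prior $\nu_x$ at $x=\gamma(u)$. If $x$ is an atom of $\mu$, then $\nu_x$ converges vaguely to the point mass at $0$. On the preimage of an atom, $\gamma'=0$ almost everywhere.

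The set $\{\gamma'\ne0\}$ is a countable union of Borel sets on each of which $\gamma$ is bi-Lipschitz \citep[Lemma 3.2.2]{federer1969}. Let $\mathcal U$ be one of them, and let $\mu_{\mathcal U}$ be the image under $\gamma$ of Lebesgue measure on $\mathcal U$. Let $u\in\mathcal U$ be a density point, and put $x=\gamma(u)$ and $t=\gamma'(u)$. For continuous $\phi$ with compact support,
$$
\frac1r\int\phi\Big(\frac{x'-x}r\Big)\mu_{\mathcal U}(\td x')
=\int1_{\mathcal U}(u+rs)\,\phi\Big(\frac{\gamma(u+rs)-\gamma(u)}r\Big)\td s
\ \longrightarrow\ \int\phi(st)\,\td s
$$
as $r\to0$, because the bi-Lipschitz property confines $s$ to a bounded interval.

Other parts of the curve may also pass near $x$. To account for them, write $\mu_{\mathcal U}=\chi\mu$ with $0\le\chi\le1$. By the Lebesgue--Besicovitch differentiation theorem, $\mu_{\mathcal U}$-almost every $x$ satisfies $\chi(x)>0$ and
$$
\int_{\mathrm B(x,r)}|\chi-\chi(x)|\,\td\mu=o\big\{\mu(\mathrm B(x,r))\big\}.
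$$
At such a point, $\mu(\mathrm B(x,r))=O(r)$, and $\mu-\mu_{\mathcal U}/\chi(x)$ has total variation $o(r)$ on $\mathrm B(x,r)$. Thus, for almost every $u$ with $t=\gamma'(u)\ne0$, the measure $\nu_{\gamma(u)}$ converges vaguely to a positive multiple of length measure on the line $\R t$.

Now realize \eqref{eq:gauss} with $x=\gamma(u)$ for uniform $u$, and pass to the limit in \eqref{eq:bayes}. The tails are controlled by \eqref{eq:V}, as in Lemma \ref{lem:smooth}. In probability,
$$
\sqrt n\,\big(\ep[x\mid y]-x\big)=\ve-r_n(y)\ \longrightarrow\
\begin{cases}
t\,\dfrac{t^TF(x)\ve}{t^TF(x)t},& t=\gamma'(u)\ne0,\\[2ex]
0,& x\text{ is an atom}.
\end{cases}
$$
By \eqref{eq:fourth}, second moments converge as well. Therefore
$$
\kappa_n\ \longrightarrow\ 4\int_{\{\gamma'\ne0\}}\frac{|\gamma'(u)|_\Sigma^2}{\gamma'(u)^TF(\gamma(u))\gamma'(u)}\,\td u .
$$
Since $\partial_uf(u,s)=\gamma'(u)^TJ\gamma(s)$, the numerator and denominator are the two inner integrals in \eqref{eq:kappa}. Finally, $F\succeq4\Sigma$ gives $\kappa(f)\le1$, and the last assertion follows from Theorem \ref{thm:main}. \qed

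\end{document}
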